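# Multi-agent Systems with Mismatched Compasses: The Exact Connectivity Needed for Resilient Agreement by Lipschitz Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much connectivity a network needs in order to reach agreement when its compasses are inaccurate and some of its agents are faulty. The agents move in $\mathbb R^d$, $d\ge2$, over a switching directed graph. They use a common memoryless, locally Lipschitz protocol based on relative states, which must work for every network size. Each compass has an unknown constant error of at most $\theta$, and each normal agent has at most $F\ge1$ faulty neighbors. For every $\theta$ we find the least $r$ such that some protocol achieves agreement on all uniformly jointly $r$-robust graphs. It is $2F+1$ for exact compasses and jumps to $(d+1)F+1$ under an arbitrarily small error. It then passes through the values $(s2^{d-s}+1)F+1$, $s=d-1,\dots,2$, at explicit critical angles, and ends at $(2^{d-1}+1)F+1$. The lower bounds require only asymptotic agreement and fault-free stability, with no convexity or validity condition. The upper bounds are attained with exponential convergence.

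## 1 Introduction

The classical agreement theorems for nonlinear multi-agent systems ask each agent to move into the convex hull of its neighbors [1, 2]. Meng, Shi, and Johansson [3] showed that agents with a shared compass may use a supporting hyperrectangle instead, and they left mismatched reference directions for future work. Mismatch has since been studied for particular consensus and formation laws [4, 5]. There is also a literature on gathering two robots with unreliable compasses [6]. Such results do not say what the best protocol can gain from a compass of given accuracy.

Without faults, a compass saves no connectivity. The linear protocol needs no compass and already works on uniformly jointly quasi-strongly connected graphs. The situation changes when some agents are faulty, and connectivity is then measured by $r$-robustness [7]. With at most $F$ faulty neighbors per agent, scalar agreement is possible on $(2F+1)$-robust graphs [7]; continuous-time and time-varying versions appear in [8, 9]. Agents with exact compasses can run a scalar law along each axis, so the same level suffices in every dimension.

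The other established approach keeps the normal agents in their convex hull by means of Tverberg points, centerpoints, or intersections of convex hulls [10–13]. In particular, Yan, Li, Mo, and Wen [13] obtain agreement on $((d+1)F+1)$-robust graphs in discrete time. These update rules are not required to be continuous. The dimension-dependent lower bounds in [10] assume that the convex hull must be preserved, so they say nothing about protocols that leave it, as those of [3] do.

We consider all memoryless, locally Lipschitz, relative-state protocols that are independent of the network size. For a compass error of at most $\theta$ we define an explicit integer $r(\theta)$ and prove two results.

- Some protocol achieves exponential agreement on every uniformly jointly $r(\theta)$-robust switching digraph.
- No protocol in this class achieves asymptotic agreement, with stability in the absence of faults, on every uniformly jointly $(r(\theta)-1)$-robust switching digraph.

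The value $r(0)=2F+1$ is essentially known, and the contribution is the case $\theta>0$. The threshold is independent of $d$ for exact compasses, linear in $d$ for errors below $\arcsin(1/d)$, and of order $2^dF$ for any fixed positive error.

The upper bound uses the finiteness principle of Fefferman and Shvartsman [14]. We lower its finiteness number for the constraints that arise here by adapting Shvartsman's Helly-type reduction [15]. The lower bound borrows the idea of stable directions and growing droplets from bootstrap percolation [16].

Section 2 collects the mathematical tools and Section 3 describes the model. The main results are stated in Section 4. Sections 5 and 6 prove sufficiency and necessity, respectively, and Section 7 concludes. The selection lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Convex analysis

We write $|\cdot|$ for the Euclidean norm, $B(p,\rho)$ for a closed ball, $B=B(0,1)$, and $a_+=\max\{a,0\}$. The convex hull of $X$ is $\operatorname{co}X$. The support function of a compact convex set $K$ is $\sigma_K(h)=\max_{x\in K}h\cdot x$. The theorems of Helly, Carathéodory, and Brouwer are used in their usual forms.

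Fix unit vectors $u_0,\dots,u_d$ forming a regular simplex centered at the origin. Then $\sum_lu_l=0$ and $u_l\cdot u_{l'}=-1/d$ for $l\ne l'$. For a nonempty proper subset $I\subset\{0,\dots,d\}$, put $u_I=\sum_{l\in I}u_l$. We have
$$|u_I|^2=\frac{\#I\,(d+1-\#I)}{d},\qquad 1\le|u_I|\le d. \tag{1}$$

### 2.2 Graph theory

In a directed graph on $\mathcal V=\{1,\dots,n\}$, the neighbors of $i$ are the nodes $j\neq i$ with an arc $(j,i)$. We also say that $i$ *listens to* them. A set $S\subset\mathcal V$ is *$r$-reachable* if some member of $S$ has at least $r$ neighbors outside $S$ [7].

### 2.3 Dini derivatives

The upper right Dini derivative of a maximum of finitely many continuously differentiable functions is the largest derivative among those attaining the maximum. A continuous function whose Dini derivative is nonpositive is nonincreasing.

### 2.4 Lipschitz selections

**Lemma 1** ([14, Theorem 1.2]). *Let $\mathcal M$ be a pseudometric space, and assign a nonempty compact convex set $K(\xi)\subset\mathbb R^k$ to each $\xi\in\mathcal M$. Suppose that every subset of at most $2^k$ points admits a $\lambda$-Lipschitz map $y$ with $y(\xi)\in K(\xi)$. Then $\mathcal M$ admits such a map with Lipschitz constant at most $C_k\lambda$, where $C_k$ depends only on $k$.*

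## 3 Multi-agent Network Model

Fix integers $d\ge2$ and $F\ge1$. Agent $i\in\mathcal V$ has state $x_i\in\mathbb R^d$ and is either *normal* or *faulty*. Normal agents do not know which of their neighbors are faulty.

### 3.1 Mismatched reference directions

For $\theta\in[0,\pi]$, let
$$\Gamma_\theta=\{Q\in O(d):\ \angle(Qv,v)\le\theta\ \text{ for all }v\ne0\}.$$
Normal agent $i$ measures and acts in a constant frame $Q_i\in\Gamma_\theta$ that it does not know. Thus $\theta=0$ gives the shared compass of [3], and $\theta=\pi$ gives no compass at all.

### 3.2 Nonlinear multi-agent dynamics

A *protocol* is a sequence $f=(f_m)_{m\ge0}$ of maps $f_m:(\mathbb R^d)^m\to\mathbb R^d$, one for each number of neighbors. We usually omit the index $m$.

**Assumption 1.** Each $f_m$ is locally Lipschitz and symmetric in its arguments. Moreover, $f_m(0,\dots,0)=0$ and $f_0=0$.

Put $f^Q(z_1,\dots,z_m)=Qf(Q^{\mathsf T}z_1,\dots,Q^{\mathsf T}z_m)$. A normal agent with neighbor set $\mathcal N_i(t)$ obeys
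$$\dot x_i=f^{Q_i}\big((x_j-x_i)_{j\in\mathcal N_i(t)}\big). \tag{2}$$
The protocol may depend on $d$, $F$, and $\theta$. It may not depend on $n$, the graph, or the frames.

### 3.3 Interaction graph

**Assumption 2.** The directed graph $\mathcal G(t)$ is piecewise constant with a dwell time $\tau_d>0$.

**Assumption 3.** At every time, each normal agent has at most $F$ faulty neighbors. Faulty agents follow arbitrary continuous trajectories.

**Definition 1** (cf. [9]). The graph $\mathcal G(t)$ is *uniformly jointly $r$-robust* if there is $T>0$ with the following property. For every $t$ and all disjoint nonempty $S_1,S_2\subset\mathcal V$, one of $S_1,S_2$ is $r$-reachable at some time in $[t,t+T)$.

For $r=1$ this is uniform joint quasi-strong connectivity.

### 3.4 Agreement metrics

Let $\delta_x(t)$ be the diameter of the set of normal states.

**Definition 2.** A protocol satisfying Assumption 1 is *$(r,\theta)$-resilient* if the following hold for every $n$, every uniformly jointly $r$-robust graph, all frames in $\Gamma_\theta$, and all faults, subject to Assumptions 2 and 3.

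1. From every initial state the solution exists for all time, and $\delta_x(t)\to0$.
2. If no agent is faulty, then for each $\varepsilon>0$ there is $\delta>0$ such that $\delta_x(0)<\delta$ implies $\delta_x(t)<\varepsilon$ for all $t\ge0$. Here $\delta$ may depend on the network.

Definition 2 does not restrict where the agents meet. It does not even ask their states to be bounded.

## 4 Main Results

Define the critical angles
$$\theta_s=\arcsin\sqrt{\frac{d+1-s}{ds}},\qquad s=2,\dots,d.$$
They decrease from $\theta_2<\pi/4$ to $\theta_d=\arcsin(1/d)$. For $\theta>0$, let $s(\theta)$ be the least $s\in\{2,\dots,d\}$ with $\theta\ge\theta_s$, and let $s(\theta)=d$ if there is none. Set
$$r(0)=2F+1,\qquad r(\theta)=\big(s(\theta)\,2^{\,d-s(\theta)}+1\big)F+1\quad(\theta>0).$$

**Theorem 1.** *For every $\theta\in[0,\pi]$ there is an $(r(\theta),\theta)$-resilient protocol with each $f_m$ globally Lipschitz. Under Assumptions 2 and 3, on every uniformly jointly $r(\theta)$-robust graph, the normal states converge to a common point and*
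$$\delta_x(t)\le k\,e^{-\beta(t-t_0)}\delta_x(t_0),\qquad t\ge t_0.$$
*The constants $k,\beta>0$ depend only on the protocol, $n$, $T$, and $\tau_d$.*

**Theorem 2.** *If $r<r(\theta)$, no protocol satisfying Assumption 1 is $(r,\theta)$-resilient. This remains true if the whole network contains at most $F$ faulty agents.*

**Example 1.** The thresholds in low dimensions are as follows, with angles rounded.

| $d$ | $\theta=0$ | $\theta>0$ |
|---|---|---|
| 2 | $2F+1$ | $3F+1$ |
| 3 | $2F+1$ | $4F+1$ below $35.26^\circ$, then $5F+1$ |
| 4 | $2F+1$ | $5F+1$ below $24.09^\circ$, then $7F+1$ below $37.76^\circ$, then $9F+1$ |

**Remark 1.** Since $\sin^2\theta_s<1/s$, the integer $s(\theta)$ stays bounded as $d\to\infty$ for fixed $\theta>0$. Hence $r(\theta)$ is of order $2^dF$. For $\theta\ge\theta_2$, a compass saves no robustness at all. For $d\ge3$ and $\theta\ge\theta_{d-1}$, the level $(d+1)F+1$ of the discrete-time algorithm in [13] is out of reach for locally Lipschitz protocols.

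**Remark 2.** For $\theta>0$, our protocols preserve a supporting simplex in place of a supporting hyperrectangle. Lemma 11 explains the choice. A pair of opposite normals, once they may be perturbed, doubles the number of neighbors that an agent must ignore. The protocol is explicit for $\theta<\arcsin(1/d)$. For larger errors it rests on Lemma 1, and we make no claim about its computational cost.

## 5 Resilient Protocols

We first reduce Theorem 1 to two inequalities for the vector field and then construct protocols that satisfy them. Sections 5.1 and 5.2 also apply when $d=1$ and $\theta=0$.

### 5.1 Invariant set and contraction

**Definition 3.** A protocol has *property $\mathrm P_N$* if there are constants $L_m$ and a function $\gamma:(0,\infty)\to(0,\infty)$ for which the following holds. Let $Q\in\Gamma_\theta$, let $z\in(\mathbb R^d)^m$, and let $J\subset\{1,\dots,m\}$ omit at most $F$ indices. Let $I\subset\{0,\dots,d\}$ be nonempty and proper, and let $\eta\ge0$ satisfy $u_l\cdot z_j\le\eta$ for all $l\in I$, $j\in J$. Then
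$$u_I\cdot f^Q(z)\le L_m\eta. \tag{3}$$
If, for some $\delta,D>0$, at least $N$ indices $j\in J$ satisfy $u_I\cdot z_j\le-\delta$ and $|z_j|\le D$, then
$$u_I\cdot f^Q(z)\le L_m\eta-\delta\,\gamma(\delta/D). \tag{4}$$

**Lemma 2.** *A protocol satisfying Assumption 1 and $\mathrm P_N$ is $(N+F,\theta)$-resilient, with the convergence described in Theorem 1.*

*Proof.* The index $i$ ranges over normal agents, and $J$ is always the set of normal neighbors. Put $L=\max_{m<n}L_m$.

*(Step I).* Let $M_l(t)=\max_iu_l\cdot x_i(t)$ and $V=\sum_lM_l$. Inequality (3), with $I=\{l\}$ and $\eta=0$, shows that $M_l$ is nonincreasing. The normal states therefore lie in the nested simplices $\{x:u_l\cdot x\le M_l(t)\text{ for all }l\}$, and solutions exist for all time. These simplices have diameter $\kappa V(t)$, where $\kappa$ depends only on $d$. Also $V\le(d+1)\delta_x$. It suffices to show that $V$ contracts by a fixed factor in a fixed time.

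Fix $t_0$ with $V_0=V(t_0)>0$. For $t\ge t_0$ define
$$e_{il}(t)=M_l(t_0)-u_l\cdot x_i(t)\ge0,\qquad E_i^I=\sum_{l\in I}e_{il}.$$
Then $\sum_le_{il}=V_0$. Taking $\eta=E_i^I$ in (3) gives
$$\dot E_i^I\ge-LE_i^I. \tag{5}$$

*(Step II).* Put $T_1=T+2\tau_d$, $a=e^{-LT_1}$, and $t_k=t_0+kT_1$. Define
$$\varepsilon_0=\frac1{d+1},\qquad \varepsilon_{k+1}=\frac{a^2\varepsilon_k}{2d}\min\Big\{1,\ \tau_d\,\gamma\Big(\frac{a\varepsilon_k}{2\kappa}\Big)\Big\},$$
and $S_l^k=\{i:e_{il}(t_k)<\varepsilon_kV_0\}$. By (5), $S_l^{k+1}\subset S_l^k$. Also $\bigcap_lS_l^k=\emptyset$.

Suppose all the sets $S_l^k$ are nonempty. Write $S_I=\bigcap_{l\in I}S_l^k$. Choose a maximal index set with nonempty intersection, and an index outside it. This gives two disjoint nonempty sets of the form $S_I$, each with $I$ proper.

By Definition 1 and the dwell time, one of these sets, say $S_I$, has a member $i$ with $N$ normal neighbors outside $S_I$ throughout a subinterval of $[t_k,t_{k+1}]$ of length $\tau_d$. Put $\delta=a\varepsilon_kV_0/2$. By (5), each such neighbor $j$ has $E_j^I\ge2\delta$ on $[t_k,t_{k+1}]$.

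If $E_i^I\ge\delta$ at some time in the subinterval, then $E_i^I(t_{k+1})\ge a\delta$. Otherwise $u_I\cdot(x_j-x_i)=E_i^I-E_j^I\le-\delta$ throughout the subinterval. Then (4), with $D=\kappa V_0$, gives $E_i^I(t_{k+1})\ge a\tau_d\,\delta\,\gamma(\delta/D)$. In both cases $e_{il}(t_{k+1})\ge\varepsilon_{k+1}V_0$ for some $l\in I$. Hence one of the inclusions $S_l^{k+1}\subset S_l^k$ is strict.

*(Step III).* Some $S_l^k$ is therefore empty with $k\le K:=n(d+1)$. The corresponding $M_l$ has decreased by at least $\varepsilon_KV_0$, so $V(t_0+KT_1)\le(1-\varepsilon_K)V(t_0)$. Iterating this inequality completes the proof. $\square$

### 5.2 Accurate compasses

Let $U_l$ be the set of unit vectors within angle $\theta$ of $u_l$, and put $U=\bigcup_lU_l$. Note that $Q^{\mathsf T}u_l\in U_l$ for $Q\in\Gamma_\theta$.

**Lemma 3.** *Let $\theta<\arcsin(1/d)$ and $\mu_l(y)=\min_{h\in U_l}h\cdot y$. Let $b_l(z)$ be the $(F+1)$-th largest of the numbers $\mu_l(z_j)_+$, with $b_l=0$ if $m\le F$. Then*
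$$f(z)=\sum_{l=0}^db_l(z)\,u_l$$
*is globally Lipschitz and satisfies Assumption 1 and $\mathrm P_{dF+1}$.*

*Proof.* The regularity claims are immediate. Put $c=\sin(\arcsin(1/d)-\theta)>0$. Then $h\cdot u_{l'}\le-c$ whenever $h\in U_l$ and $l'\ne l$.

Any $y$ can be written as $y=-\sum_l\alpha_lu_l$ with all $\alpha_l\ge0$ and some $\alpha_l=0$. For that index,
$$\mu_l(y)\ge c\sum_{l'}\alpha_{l'}\ge c|y|. \tag{6}$$

In Definition 3, replace $z_j$ by $Q^{\mathsf T}z_j$ and put $h=Q^{\mathsf T}u_I$. For $l\in I$ we have $\mu_l(z_j)\le\eta$ on $J$, and hence $b_l\le\eta$. Thus
$$h\cdot f(z)\le d\eta-c\sum_{l\notin I}b_l,$$
which proves (3).

For (4), each of the $dF+1$ specified points has $|z_j|\ge\delta/d$. By (6), it has an index $l(j)$ with $\mu_{l(j)}(z_j)\ge c\delta/d$. If some $l(j)$ belongs to $I$, then $\eta\ge c\delta/d$. Otherwise $F+1$ of the points share an index $l\notin I$, and $b_l\ge c\delta/d$. In either case (4) holds with $L_m=d+1$ and $\gamma=c^2/d$. $\square$

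### 5.3 General compasses

Let $\theta>0$, $s=s(\theta)$, and $N=s2^{d-s}F+1$. The geometric fact we need is
$$0\notin\operatorname{co}\{h_1,\dots,h_{s-1}\}\quad\text{for all }h_1,\dots,h_{s-1}\in U. \tag{7}$$
This is trivial for $s=2$. For $s\ge3$ we have $\theta<\theta_{s-1}$. The given vectors lie in $\bigcup_{l\in I}U_l$ for some $I$ of size $s-1$. By (1), each $u_l$ with $l\in I$ makes the angle $\pi/2-\theta_{s-1}$ with $u_I$. Hence all the given vectors have positive inner product with $u_I$, which proves (7).

For a unit vector $g$, write $A^g_R=\{y:g\cdot y=1,\ |y|\le R\}$.

**Lemma 4.** *For every $R\ge1$ there is $\lambda(R)\ge R$ with the following property. For every unit vector $g$ there is a Lipschitz map $\psi_{g,R}:(A_R^g)^N\to A^g_{\lambda(R)}$ such that $h\cdot\psi_{g,R}(z)\le0$ whenever $h\in U$ and at most $F$ of the numbers $h\cdot z_j$ are positive.*

The proof is in the Appendix.

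**Lemma 5.** *Some protocol with globally Lipschitz $f_m$ satisfies Assumption 1 and $\mathrm P_N$.*

*Proof.* On $(\mathbb R^d)^N$ we use the norm $\|z\|=\max_j|z_j|$.

*(Step I).* Put $\chi(z)=(\min_jg\cdot z_j-\|z\|/R)_+$. Where $\chi>0$, define
$$\Phi_{g,R}(z)=\chi(z)\,\psi_{g,R}\Big(\frac{z_1}{g\cdot z_1},\dots,\frac{z_N}{g\cdot z_N}\Big),$$
and put $\Phi_{g,R}=0$ elsewhere.

The set $\{\chi>0\}$ is open and convex. On it, the normalized points belong to $A_R^g$ and have derivatives of norm at most $(R+R^2)/\|z\|$. The function $\chi$ is Lipschitz and at most $\|z\|$, and $\psi_{g,R}$ is bounded. So $\Phi_{g,R}$ is Lipschitz on this set and tends to zero at its boundary. It is therefore globally Lipschitz, with some constant $\Lambda_{g,R}$.

Suppose $h\in U$ and $h\cdot z_j\le\eta$ for all but $F$ indices, where $\eta\ge0$. Lemma 4 shows that $h\cdot\Phi_{g,R}\le0$ at the points $z_j-\eta h$. Hence
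$$h\cdot\Phi_{g,R}(z)\le\Lambda_{g,R}\,\eta. \tag{8}$$

*(Step II).* For each integer $R\ge1$, choose a finite $1/(2\lambda(R))$-net $G_R$ of the unit sphere. Choose $w_R>0$ with $\sum_Rw_R\sum_{g\in G_R}\Lambda_{g,R}\le1$. Define
$$f_m(z)=\sum_{(j_1,\dots,j_N)}\ \sum_{R\ge1}w_R\sum_{g\in G_R}\Phi_{g,R}(z_{j_1},\dots,z_{j_N}),$$
where the first sum is over ordered tuples of distinct indices. This map is globally Lipschitz and satisfies Assumption 1.

*(Step III).* Again replace $z_j$ by $Q^{\mathsf T}z_j$ and put $h=Q^{\mathsf T}u_I$. Apply (8) to each $Q^{\mathsf T}u_l$ with $l\in I$, and sum over all terms. This gives (3) with $L_m=dm^N$.

For (4), take a tuple of $N$ specified points. Let $R=\lceil4dD/\delta\rceil$, and choose $g\in G_R$ within $1/(2\lambda(R))$ of $g_0=-h/|h|$. On this tuple,
$$\chi\ge\frac\delta d-\frac{2D}R\ge\frac\delta{2d},\qquad g_0\cdot\psi_{g,R}\ge\frac12.$$
Since $|h|\ge1$, we get $h\cdot\Phi_{g,R}\le-\delta/(4d)$. Bounding the other terms by (8) proves (4) with $\gamma(a)=w_{\lceil4d/a\rceil}/(4d)$. $\square$

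### 5.4 Proof of Theorem 1

For $\theta>0$, combine Lemmas 2 and 5, noting that $N+F=r(\theta)$. For $\theta=0$, apply the one-dimensional protocol of Lemma 3 to each coordinate. The coordinates decouple, and Lemma 2 applies to each of them with $N=F+1$. $\square$

## 6 Limits on Resilience

Throughout this section $f$ is $(r,\theta)$-resilient. Every network we construct has at most $F$ faulty agents.

We first show that $f$ must respect a family of half-spaces whose normals have the origin in their convex hull. Compass errors then force it to respect nearby half-spaces as well. Finally, we show that these constraints stop some agents from reaching the others.

### 6.1 Safe directions and invariant sets

We certify robustness by the following criterion.

**Lemma 6.** *Order the agents. Suppose that in every time window of some fixed length:*

- *each of the first $2r$ agents at some time listens to all the others among them;*
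- *each later agent at some time listens to $r$ earlier agents.*

*Then the graph is uniformly jointly $r$-robust.*

*Proof.* Let $S\neq\emptyset$ be a set that is never $r$-reachable during a window. Its first member must be among the first $2r$ agents. Hence $S$ contains at least $r+1$ of those agents. Two such sets cannot be disjoint. $\square$

A *hub* is a group of $2r$ normal agents at one point that listen exactly to one another. A hub stays at rest.

An agent *follows* a point $p$ if its neighbors are $r$ agents resting at $p$. Apply Definition 2 to a hub and one follower. It shows that the origin is globally asymptotically stable for the flow $\varphi_t$ of
$$\dot w=f_r(-w,\dots,-w).$$
Consequently $\varphi_t\to0$ uniformly on bounded sets, and $\sup_{t\ge0}|\varphi_t|$ is bounded on bounded sets. The same holds in every frame, by conjugation.

**Definition 4.** Let $W$ be a subspace and $G$ an integer. A vector $h\in W$ is *$(G,W)$-safe* if $h\cdot f_m(z)\le0$ for all $m$ and all $z\in W^m$ for which at most $G$ of the numbers $h\cdot z_j$ are positive. *Safe* means $(F,\mathbb R^d)$-safe. Put
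$$H=\{h:\ |h|=1,\ Q^{\mathsf T}h\text{ is safe for every }Q\in\Gamma_\theta\}.$$

Suppose $z$ shows that $h$ is not $(G,W)$-safe. Replacing each $z_j$ by $z_j-\varepsilon h$, for small $\varepsilon>0$, gives a witness with all but $G$ of the products strictly negative. That witness also works for vectors near $h$. Thus the $(G,W)$-safe vectors form a closed set, and $H$ is compact.

A planar rotation through at most $\theta$ belongs to $\Gamma_\theta$. Therefore
$$\text{every nonzero vector within angle }\theta\text{ of a point of }H\text{ is safe.} \tag{9}$$

**Definition 5.** A closed set $C\subset\mathbb R^d$ is *invariant* if solutions of
$$\dot y=f^Q(p_1-y,\dots,p_m-y) \tag{10}$$
that start in $C$ remain in $C$, whenever $Q\in\Gamma_\theta$ and all but at most $F$ of the fixed points $p_j$ belong to $C$. The smallest invariant set containing $X$ is denoted by $\langle X\rangle$.

### 6.2 "Interior" points

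The next lemma shows that an invariant set fills the gaps of an approximate lattice.

**Lemma 7.** *There is $M_0\ge2$ with the following property. Let $X\subset\mathbb Z^d$, and let $P:X\to\mathbb R^d$ satisfy $|P(v)-v|\le1$. Then $\langle P(X)\rangle$ contains every point $p$ such that $\mathbb Z^d\cap B(p,M_0)\subset X$.*

*Proof.* Put $P(v)=v$ for $v\in\mathbb Z^d\setminus X$. Take the standard triangulation of the unit cubes with vertex set $\mathbb Z^d$, and order the vertices totally. We extend $P$ to a map $\pi$ on $\mathbb R^d$ by induction on the dimension of the simplices. If $v$ is the last vertex of a simplex and $y$ lies in the opposite face, set
$$\pi\big((1-\alpha)y+\alpha v\big)=P(v)+\varphi_{\alpha/(1-\alpha)}\big(\pi(y)-P(v)\big),\qquad0\le\alpha<1.$$
These definitions agree on common faces. Uniform attraction makes $\pi$ continuous at $\alpha=1$.

By induction and the bound on $\sup_t|\varphi_t|$, we have $|\pi(y)-y|\le M_1$ for a constant $M_1$ independent of $X$ and $P$. The formula describes a solution of (10). Hence a simplex with all its vertices in $X$ is mapped into $\langle P(X)\rangle$.

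The map $y\mapsto p+y-\pi(y)$ sends $B(p,M_1)$ into itself. By Brouwer's theorem, $p=\pi(y)$ for some $y$ in that ball. Take $M_0=M_1+\sqrt d+2$. $\square$

### 6.3 "Boundary" points

A sufficiently rounded invariant set can be enlarged in directions outside $H$.

**Lemma 8.** *Let $\Lambda$ be a compact set of unit vectors disjoint from $H$. There is $\rho>0$ with the following property. Let $K\subset K'$ be compact convex sets whose support functions agree at all unit vectors outside $\Lambda$. Then every invariant set containing $K+\rho B$ contains $K'+\rho B$.*

*Proof.* For $h\in\Lambda$ there are $Q\in\Gamma_\theta$ and $z$ with $h\cdot f^Q(z)>0$ and with $h\cdot z_j<0$ for all but at most $F$ indices. Solve (10), with $p_j=z_j$, backward from the origin for a short time. This reaches a point $z_0$ with $h\cdot z_0<0$. Let $Z$ consist of $z_0$ and the points $z_j$ with $h\cdot z_j<0$. For every invariant set $C$ and every $p$,
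$$p+Z\subset C\quad\Longrightarrow\quad p\in C. \tag{11}$$

By compactness, there is $c\in(0,1]$ such that each $h\in\Lambda$ has a set $Z$ satisfying (11), with $h\cdot z\le-c$ and $|z|\le1/c$ for all $z\in Z$. Take $\rho=c^{-3}$. Then
$$|z+\rho h|^2\le\rho^2-\rho c\le(\rho-c/2)^2,\qquad z\in Z. \tag{12}$$

Put $K_t=(1-t)K+tK'$. Pass from $t=0$ to $t=1$ in finitely many steps $t<t'$ with $K_{t'}\subset K_t+(c/2)B$. Suppose an invariant set $C$ contains $K_t+\rho B$, and let $p\in K_{t'}+\rho B$ lie outside $K_t+\rho B$. Let $q$ be the projection of $p$ onto $K_t$, and put $h=(p-q)/|p-q|$. Then
$$\sigma_{K_t}(h)+\rho<h\cdot p\le\sigma_{K_{t'}}(h)+\rho,$$
so $h\in\Lambda$. Also $|p-\rho h-q|\le c/2$. By (12), $p+Z\subset B(q,\rho)\subset C$, and (11) gives $p\in C$. $\square$

### 6.4 Steering the agents

A *team* consists of $r$ normal agents with the same frame and initial state. Its members always receive the same list of relative states, so they remain coincident by uniqueness. Another agent can listen to any number of them.

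A *program* is a finite sequence of phases. Each phase has a positive duration, a fixed graph, and a prescribed continuous motion of the $F$ faulty agents. The faulty agents can be relocated freely during a phase with the empty graph. Our programs begin and end with them at the origin.

**Lemma 9.** *Let $X$ be finite, let $Y\subset\langle X\rangle$ be finite, and let $\varepsilon,R>0$. There are $\delta>0$, finitely many "helper" teams with prescribed frames, and a program with the following property.*

*Suppose an "anchor" team stands within $\delta$ of each point of $X$, and the helpers start in $B(0,R)$. Then the solution exists throughout the program and the anchors do not move. At the end, each point of $Y$ has a designated helper team within distance $\varepsilon$.*

*Proof.* Programs with disjoint sets of helpers can be run consecutively, so it suffices to treat $Y=\{q\}$. Let $C$ be the set of points $q$ for which the assertion holds for all $\varepsilon$ and $R$. This set is closed. It contains $X$, because a helper can follow an anchor.

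Consider a solution of (10) on $[0,t]$ with $y(0)\in C$ and all but at most $F$ of the $p_j$ in $C$. Steer separate helper teams close to $y(0)$ and to those $p_j$ that belong to $C$. Place faulty agents at the remaining $p_j$. Let a new helper team with frame $Q$ follow the team near $y(0)$ until it is close to $y(0)$. Then let it listen, for time $t$, to one agent at or near each $p_j$.

By continuous dependence, this team ends within $\varepsilon$ of $y(t)$ if the earlier tolerances are small enough. Thus $C$ is invariant, and $\langle X\rangle\subset C$. $\square$

**Lemma 10.** *The origin belongs to $\operatorname{co}H$.*

*Proof.* Suppose not. We construct a formation that travels forever without shrinking.

*(Step I).* There are a unit vector $v$ and $\eta>0$ such that $\Lambda=\{h:|h|=1,\ h\cdot v\ge-\eta\}$ is disjoint from $H$. This includes the case $H=\emptyset$. Let $\rho$ be given by Lemma 8, and put
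$$w=(M_0/\eta)v,\qquad X=\mathbb Z^d\cap B(0,\rho+M_0).$$
The support functions of $K=\{0\}$ and $K'=\operatorname{co}(\{0\}\cup B(w,M_0))$ agree outside $\Lambda$. For every $P:X\to\mathbb R^d$ with $|P(p)-p|\le1$, Lemma 7 gives $\rho B\subset\langle P(X)\rangle$. Lemma 8 then gives
$$X+w\subset B(w,\rho+M_0)\subset\langle P(X)\rangle.$$

*(Step II).* Assign an anchor team to each point of $X$. Call a configuration *standard* if each anchor team is within distance $1$ of its point, all helpers are in $B(0,2)$, and the faulty agents are at the origin.

The possible anchor positions form a compact set. By Lemma 9, finitely many programs and one finite pool of helpers therefore suffice for the following task. From any standard configuration, one of the programs places a helper team within $1/4$ of each point of $X+w$. All final states lie in a fixed bounded set, by continuous dependence.

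After this program, run four more phases of fixed duration.

1. Each anchor team follows its designated helper team until it is within $1/2$ of its point in $X+w$.
2. All helpers follow the anchor team assigned to $0$ until they are within $1$ of $w$.
3. The faulty agents move to $w$.
4. The graph is complete, for so short a time that no agent moves by more than $1/2$.

The result is a standard configuration translated by $w$.

*(Step III).* Repeat this round forever, translating by $w$ each time. Only finitely many phase durations occur, so there is a dwell time. The complete graph recurs with bounded gaps, so Lemma 6 applies. However, $X$ contains two points at distance $4$. Hence $\delta_x\ge2$ at the start of every round, contradicting resilience. $\square$

### 6.5 The effect of mismatch

The next lemma is the source of the factor $s2^{d-s}$.

**Lemma 11.** *Let $v_1,\dots,v_k\in W$, $k\ge2$, sum to zero, and let any $k-1$ of them be linearly independent. Put $W'=W\cap\{v_1,\dots,v_k\}^\perp$, and let $g\in W'$. If each $v_l+\varepsilon g$ is $(G,W)$-safe for all sufficiently small $\varepsilon>0$, then $g$ is $(kG,W')$-safe.*

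*Proof.* Let $z\in(W')^m$ have at most $kG$ indices with $g\cdot z_j>0$. Divide these indices into sets $J_1,\dots,J_k$ of size at most $G$. Choose $w_l\in\operatorname{span}\{v_1,\dots,v_k\}$ with $v_{l'}\cdot w_l=-1$ for all $l'\ne l$. Set
$$z_j^\varepsilon=z_j+\varepsilon(g\cdot z_j)\,w_l\quad(j\in J_l),$$
and leave the other points unchanged.

For $j\in J_{l'}$ with $l'\ne l$, we have $(v_l+\varepsilon g)\cdot z_j^\varepsilon=0$. For an index in none of the sets, this product equals $\varepsilon g\cdot z_j\le0$. Safety therefore gives $(v_l+\varepsilon g)\cdot f(z^\varepsilon)\le0$ for every $l$. Summing over $l$ yields $g\cdot f(z^\varepsilon)\le0$. Let $\varepsilon\to0$. $\square$

Let $a_k$ be the least distance from the origin to the convex hull of at most $k$ points of $H$. The following estimate is of a classical type (cf. [17]).

**Lemma 12.** *For $2\le k\le d$, we have $a_k\le\sin\theta_k$.*

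*Proof.* Lemma 10 and Carathéodory's theorem give $a_{d+1}=0$. We claim that
$$1-a_k^2\ge(1-a_{k+1}^2)(1-k^{-2}).$$
Let $b=\sum_{l=1}^{k+1}\alpha_lh_l$ attain $a_{k+1}$. The claim is trivial if some weight vanishes. Otherwise minimality gives $h_l-b\perp b$, so $|h_l-b|^2=1-|b|^2$.

Remove a point $h_l$ whose weight is at most $1/(k+1)$, and renormalize. The new convex combination is $b-\frac{\alpha_l}{1-\alpha_l}(h_l-b)$. Its squared norm is at most $|b|^2+(1-|b|^2)/k^2$, which proves the claim. Thus
$$1-a_k^2\ge\prod_{j=k}^d(1-j^{-2})=\frac{(k-1)(d+1)}{kd}=\cos^2\theta_k.\qquad\square$$

**Lemma 13.** *Suppose $\theta>0$, $r>F$, and $\arcsin a_k\le\theta$ for some $k\in\{2,\dots,d\}$. Then $r>(k2^{d-k}+1)F$.*

*Proof.* Let $b$ attain $a_k$, and write it as a convex combination of as few points of $H$ as possible. At least two are needed, since $|b|<1$. The quantity $k2^{d-k}$ is nonincreasing in $k$, so we may assume that exactly $k$ points $h_l$ are used. They are affinely independent and have positive weights $\alpha_l$.

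*(Step I).* The vectors $v_l=\alpha_l(h_l-b)$ sum to zero, and any $k-1$ of them are independent. They are orthogonal to $b$, and $\angle(v_l,h_l)=\arcsin|b|\le\theta$. By (9), they are safe.

Put $W=\{v_1,\dots,v_k\}^\perp$, a subspace of dimension $d-k+1$. Let $e=b/|b|$ if $b\ne0$, and let $e$ be any unit vector of $W$ otherwise.

Take $g\in W$ with $g\cdot e>0$. For small $\varepsilon>0$, the vector $v_l+\varepsilon g$ is within angle $\theta$ of $h_l$. If $b=0$, this holds because $\theta>0$. If $b\ne0$, then $h_l\cdot g=b\cdot g>0$ while $|v_l+\varepsilon g|=|v_l|+O(\varepsilon^2)$, so the angle decreases.

By (9) and Lemma 11, every such $g$ is $(kF,W)$-safe. By closedness, so is every $g\in W\cap e^\perp$.

*(Step II).* Let all $z_j$ lie on the line $\mathbb Re$. Then $v_l\cdot f(z)\le0$ for every $l$, and $\sum_lv_l=0$, so $f(z)\in W$. Using $\pm g$ for $g\in W\cap e^\perp$, we conclude that $f(z)\in\mathbb Re$.

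If $\dim W>1$, choose a nonzero $v\in W\cap e^\perp$ and apply Lemma 11 to the pair $v,-v$. It shows that every $g\in W\cap v^\perp$ with $g\cdot e>0$ is $(2kF,W\cap v^\perp)$-safe. After $d-k$ such steps, $e$ is $(G,\mathbb Re)$-safe with $G=k2^{d-k}F$.

*(Step III).* Suppose $r\le G+F$. Place a hub at $e$. Place $F$ motionless faulty agents at the origin, each listening to $r$ hub members. Let one further normal agent, with frame $Q=I$, start at the origin and listen to the faulty agents and to $r-F$ hub members. Lemma 6 applies to this fixed graph.

The last agent stays on $\mathbb Re$, and its velocity at the origin has nonpositive $e$-component. By uniqueness for scalar autonomous equations, it never passes the origin in the direction of the hub. This contradicts resilience. $\square$

### 6.6 Proof of Theorem 2

Resilience for $r$ implies resilience for every larger value. We may therefore assume $r=r(\theta)-1$.

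If $\theta=0$, then $r=2F$. Consider an agent listening to $F$ agents at $p$ and $F$ agents at $q\ne p$. Either group could belong to a hub while the other is faulty and listens to that hub. Both networks satisfy Lemma 6. The same trajectory would have to converge to both $p$ and $q$, which is impossible.

Now let $\theta>0$ and $s=s(\theta)$. If $\theta\ge\theta_s$, Lemmas 12 and 13 give a contradiction. Otherwise $s=d$ and $r=(d+1)F$. Lemma 13 again gives a contradiction if $a_d=0$. It remains to treat the case $a_d>0$.

*(Step I).* By Lemma 10, there are positive multiples $v_0,\dots,v_d$ of points of $H$ that sum to zero, with any $d$ of them independent. The functions
$$y_l(x)=v_l\cdot x+\frac1{d+1}$$
are the barycentric coordinates of a simplex $\Delta$ with the origin in its interior. Denote its vertices by $p_0,\dots,p_d$. Every vector $h$ equals $\sum_l(h\cdot p_l)v_l$, so
$$h+\sum_l\big(\sigma_\Delta(h)-h\cdot p_l\big)v_l=0.$$
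If some $h\in H$ attained its maximum over $\Delta$ at two vertices, this identity would give $a_d=0$. Hence $h\cdot x<\sigma_\Delta(h)$ for every $h\in H$ and every $x$ in the relative interior of an edge.

For $i\ne j$, take the point of the edge $[p_i,p_j]$ with $y_i=1/(2d+2)$. Since $H$ is compact, we can move it slightly to a point $q_{ij}$ such that
$$y_i(q_{ij})<\frac1{d+1},\qquad y_l(q_{ij})<0\quad(l\ne i,j), \tag{13}$$
and $h\cdot q_{ij}<\sigma_\Delta(h)$ for all $h\in H$. There is then $\kappa\in(0,1)$ for which the compact set
$$\Lambda=\{h:\ |h|=1,\ \max_{i\ne j}h\cdot q_{ij}\ge\kappa\,\sigma_\Delta(h)\}$$
is disjoint from $H$.

Let $\rho$ be given by Lemma 8. Choose $\ell$ so large that $\kappa\ell\Delta+(\rho+M_0)B\subset\ell\Delta$, and put $X=\mathbb Z^d\cap\ell\Delta$. Lemma 7 gives $\kappa\ell\Delta+\rho B\subset\langle X\rangle$. Apply Lemma 8 with $K=\kappa\ell\Delta$ and with $K'$ the convex hull of $K$ and all the points $\ell q_{ij}$. It follows that every $\ell q_{ij}$ belongs to $\langle X\rangle$.

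*(Step II).* Let $p\in X$, and choose $i$ with $y_i(p/\ell)\ge1/(d+1)$. By (13), for every $j\ne i$,
$$v_l\cdot(\ell q_{ij}-p)<0\qquad\text{for all }l\ne j. \tag{14}$$
These finitely many inequalities persist when each $\ell q_{ij}$ is moved by at most some $\varepsilon>0$.

Let an agent at $p$ listen to $F$ agents near each of the $d$ points $\ell q_{ij}$, $j\ne i$, and to $F$ faulty agents at $p$. It has exactly $r$ neighbors. By (14), for each $l$ at most $F$ of its relative states have positive inner product with $v_l$. By the definition of $H$, its velocity has nonpositive inner product with every $v_l$. Its velocity is therefore zero.

*(Step III).* Place an anchor team at each point of $X$ and a hub at the origin. Start the helpers of Lemma 9 in $B(0,1)$. Repeat the following round periodically.

1. Use Lemma 9 to bring helper teams within $\varepsilon$ of all the points $\ell q_{ij}$.
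2. For each $p\in X$ in turn, move the faulty agents to $p$, and let the anchor team there listen as in Step II.
3. Let every helper and faulty agent listen to $r$ hub members, for a fixed time long enough to return the helpers to $B(0,1)$. The faulty agents return to the origin.

Order the agents with the hub first, the helpers and faulty agents next, and the anchors last. Lemma 6 shows that the graph is uniformly jointly $r$-robust. The anchors never move, and $X$ has more than one point. This contradiction proves the theorem. $\square$

## 7 Conclusions

We determined the exact graph robustness needed for agreement under bounded compass error and faulty neighbors. The result covers memoryless, locally Lipschitz, relative-state protocols that must work on switching directed networks of every size. The hyperrectangle threshold $2F+1$ does not survive any positive mismatch. A supporting simplex keeps the requirement at $(d+1)F+1$ for small errors, and any fixed positive error makes it exponential in the dimension. The corresponding thresholds for undirected graphs, for networks of bounded size, and for agents with memory are not settled here.

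## References

[1] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control*, 50, 2005.

[2] Z. Lin, B. Francis, and M. Maggiore. State agreement for continuous-time coupled nonlinear systems. *SIAM J. Control Optim.*, 46, 2007.

[3] Z. Meng, G. Shi, and K. H. Johansson. Multi-agent systems with compasses. *SIAM J. Control Optim.*, 53, 2015. arXiv:1308.0813.

[4] H.-S. Ahn, M. H. Trinh, and B.-H. Lee. Consensus under misaligned orientations. arXiv:1709.02604.

[5] Z. Meng, B. D. O. Anderson, and S. Hirche. Formation control with mismatched compasses. *Automatica*, 69, 2016.

[6] T. Izumi, S. Souissi, Y. Katayama, N. Inuzuka, X. Défago, K. Wada, and M. Yamashita. The gathering problem for two oblivious robots with unreliable compasses. *SIAM J. Comput.*, 41, 2012.

[7] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.*, 31, 2013.

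[8] H. J. LeBlanc, H. Zhang, S. Sundaram, and X. Koutsoukos. Resilient continuous-time consensus in fractional robust networks. *American Control Conference*, 2013.

[9] G. Wen, Y. Lv, W. X. Zheng, J. Zhou, and J. Fu. Joint robustness of time-varying networks and its applications to resilient consensus. *IEEE Trans. Automat. Control*, 68, 2023.

[10] H. Mendes, M. Herlihy, N. Vaidya, and V. K. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing*, 28, 2015.

[11] H. Park and S. Hutchinson. Fault-tolerant rendezvous of multirobot systems. *IEEE Trans. Robotics*, 33, 2017.

[12] W. Abbas, M. Shabbir, J. Li, and X. Koutsoukos. Resilient distributed vector consensus using centerpoints. arXiv:2003.05497.

[13] J. Yan, X. Li, Y. Mo, and C. Wen. Resilient multi-dimensional consensus in adversarial environment. arXiv:2001.00937.

[14] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 28, 2018. arXiv:1801.00325.

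[15] P. Shvartsman. Lipschitz selections of set-valued mappings and Helly's theorem. *J. Geom. Anal.*, 12, 2002.

[16] B. Bollobás, P. Smith, and A. Uzzell. Monotone cellular automata in a random environment. *Combin. Probab. Comput.*, 24, 2015.

[17] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102, 1988.

## Appendix: Proof of Lemma 4

Fix $g$ and $R$, and let $A=\{y:g\cdot y=1\}$. By (7) and compactness, the convex hull of any $s-1$ points of $U$ has distance at least some $c\in(0,1]$ from the origin. Hence any $s-1$ or fewer points $h\in U$ admit a common unit vector $e$ with
$$h\cdot e\ge c. \tag{15}$$

Let $\mathcal M$ be the set of pairs $\xi=(z,h)\in(A_R^g)^N\times U$ for which at most $F$ of the numbers $h\cdot z_j$ are positive. Give it the pseudometric
$$\varrho\big((z,h),(z',h')\big)=\max_j|z_j-z_j'|\le2R.$$
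A *$\lambda$-selection* on $E\subset\mathcal M$ is a $\lambda$-Lipschitz map $y:E\to A^g_\lambda$ with $h\cdot y(z,h)\le0$.

**Claim.** *For every $n$ there is $\lambda_n\ge R$, independent of $g$, such that every set of at most $n$ points has a $\lambda_n$-selection.*

*(Step I: small sets).* Suppose $n\le s2^{d-s}$. Since $N>nF$, some index $j$ satisfies $h\cdot z_j\le0$ for every $(z,h)\in E$. Then $y(z,h)=z_j$ is a $1$-Lipschitz selection with values in $A_R^g$. Take $\lambda_n=R$.

For the induction step, let $\#E=n>s2^{d-s}$ and put $\lambda=\lambda_{n-1}$.

*(Step II: decomposition).* Start with $E_0=E$. Whenever $E_{i-1}$ has at least two points, put $\ell_i=\operatorname{diam}E_{i-1}$, and split $E_{i-1}$ into two nonempty sets at mutual distance at least $\ell_i/n$. For $\ell_i>0$ this is possible because the graph joining points at distance less than $\ell_i/n$ is disconnected. For $\ell_i=0$ any split will do.

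Call the set with more points $E_i$ and the other $Y_i$, breaking ties arbitrarily. The process ends with a single point $\xi_0$. The numbers $\ell_i$ are nonincreasing, and
$$\ell_i/n\le\varrho(\xi,\xi')\le\ell_i\qquad(\xi\in Y_i,\ \xi'\in E_i). \tag{16}$$

Partition $E$ into the following *parts*:

- the singleton $\{\xi_0\}$;
- each $Y_i$ with at least $s$ points;
- each individual point of a set $Y_i$ with fewer than $s$ points.

Let $p_i$ be the number of parts in $E_i$. Define $\phi(p)=p$ for $p\le s$ and $\phi(p)=s2^{p-s}$ for $p\ge s$. We show by backward induction that $\#E_i\le\phi(p_i)$. This is clear for $\{\xi_0\}$. If $\#Y_i<s$, then
$$\#E_{i-1}\le\phi(p_i)+\#Y_i\le\phi(p_i+\#Y_i)=\phi(p_{i-1}).$$
If $\#Y_i\ge s$, then $\#E_i\ge s$, so $p_i\ge s$ and
$$\#E_{i-1}\le2\phi(p_i)=\phi(p_i+1)=\phi(p_{i-1}).$$
Since $n>\phi(d)$, there are at least $d+1$ parts.

*(Step III: Helly's theorem).* For a part $P$, let $K_P$ be the set of $y_0\in A^g_\lambda$ for which $P$ has a $\lambda$-selection $y$ with
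$$|y(\xi)-y_0|\le2\lambda\,\varrho(\xi,\xi_0)\qquad(\xi\in P).$$
Each $K_P$ is convex.

The union of any $d$ parts is a proper subset of $E$, so it has a $\lambda$-selection $y$. Let $\xi_*$ be its point nearest to $\xi_0$. Then $\varrho(\xi,\xi_*)\le2\varrho(\xi,\xi_0)$ on this union, so $y(\xi_*)$ belongs to the corresponding $d$ sets $K_P$. Since $\dim A=d-1$, Helly's theorem gives a point $y_0$ common to all the sets $K_P$.

*(Step IV: assembly).* Put $y(\xi_0)=y_0$, which satisfies the constraint at $\xi_0$. On each $Y_i$ with at least $s$ points, use the selection witnessing $y_0\in K_{Y_i}$. Its values are within $2\lambda\ell_i$ of $y_0$.

If $\#Y_i<s$, the singleton parts give $h\cdot y_0\le2\lambda\ell_i$ for all $(z,h)\in Y_i$. Choose $e$ as in (15) for these vectors $h$, and put $t=2\lambda\ell_i/c$.

- If $t\le1/2$, use the constant selection $y=(y_0-te)/(1-t\,g\cdot e)$ on $Y_i$. It belongs to $A$, satisfies all the constraints of $Y_i$, and has $|y-y_0|\le2t(\lambda+1)\le4t\lambda$.
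- If $t>1/2$, use the selection of Step I on $Y_i$. Then $|y-y_0|\le R+\lambda\le4t\lambda$.

Thus on every $Y_i$ the map $y$ is $\lambda$-Lipschitz and within $C\ell_i$ of $y_0$, where $C=8\lambda^2/c$. For $\xi\in Y_i$ and $\xi'\in E_i$, (16) gives
$$|y(\xi)-y(\xi')|\le2C\ell_i\le2Cn\,\varrho(\xi,\xi').$$
Also $|y|\le\lambda+2RC$. The claim follows with $\lambda_n=\max\{2Cn,\ \lambda+2RC\}$.

*(Step V: all of $\mathcal M$).* Put $\lambda(R)=\lambda_{2^{d-1}}$. Apply Lemma 1 in $A\cong\mathbb R^{d-1}$ to the sets
$$K(z,h)=\{y\in A^g_{\lambda(R)}:h\cdot y\le0\}.$$
By the claim, they are nonempty and satisfy its hypothesis. We obtain a Lipschitz selection on $\mathcal M$.

Pairs with the same $z$ are at distance zero, so this selection depends only on $z$. Extend it coordinatewise to a Lipschitz map on $(A_R^g)^N$, and compose with the projection onto the convex set $A^g_{\lambda(R)}$. The resulting map is $\psi_{g,R}$. $\square$
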